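# Network Inference from a Single Node in the Deterministic Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that a network evolves by a deterministic differential equation and that only one of its variables is recorded. The past of that variable typically encodes the whole state, which is why directed information fails on deterministic systems. We show that it also encodes the network. Call a set of nodes an interaction if they all enter the equation of one node. For every graph whose nodes all have a path to the recorded one, and for generic analytic equations, any network reproducing the recordings has at least as many interactions as the true network. We give a necessary and sufficient graphical condition for the minimizers to recover the causality graph together with every hidden variable, each up to a change of its own scale. Neither the number of nodes nor the form of the equations needs to be known. For strongly connected graphs, one chaotic time series suffices, whatever the dimension of the attractor.**

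## I. Introduction

Directed information recovers the causal graph of a system of random processes when the transitions are sufficiently random and no variable is hidden [1]. Rahimzamani and Kannan [2] studied its failure on deterministic systems. They traced the failure to Takens' theorem [3]: if the lags of one variable determine the state, then the other variables have nothing to add. Their remedy, restricted directed information, conditions on a single time step. It requires a measurement of every node.

Their diagnosis suggests a different question. If one variable contains the whole state, does it also tell us how the unmeasured variables are wired? Consider, for example, the ring

$$\dot x_i=f_i(x_i,x_{i+1}),\qquad i\in\mathbb Z/m\mathbb Z, \tag{1}$$

and suppose that we see only $x_1$. We are not told $m$, the functions $f_i$, or that the graph is a ring. Delay embedding recovers the state only up to an arbitrary change of coordinates, and such a change destroys the graph. For linear systems the loss is permanent, even with controlled inputs, unless structural information is supplied [4].

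Nonlinear systems turn out to be far more rigid. Let $P_i$ consist of node $i$ and its parents in a graph $G$, and define

$$N(G)=\#\{S\neq\emptyset:\ S\subseteq P_i\text{ for some }i\}. \tag{2}$$

We prove that, generically, the true network minimizes $N$ among all analytic networks of any size that reproduce the data. We also determine exactly which hidden variables all minimizers share (Theorem III.1). In particular, if no $P_i$ is contained in another, every minimizer has the true graph and the true variables. This covers (1) for $m\ge3$, and random graphs down to the connectivity threshold (Theorem V.1). The data may be many short runs or one chaotic run (Theorem IV.1). Within a bounded class of models, finitely many slightly noisy samples are enough (Corollary IV.1.1).

Earlier results assume more or recover less. When the equations are known, one node generically determines the trajectories of its ancestors [5], [6]. When the graph is known, nonlinear couplings can be identified from a few measured nodes under external excitation [7], [8]. Recurrent neural networks are determined by their input–output behavior when the activation function is known [9]. Cross mapping [10] tests for influence between measured variables, and [11] estimates the number of hidden ones. Mechanism sparsity identifies latent variables and their graph under graphical criteria [12], and our criterion is in that spirit. There the transitions have densities, and each observation is a possibly noisy embedding of the entire state. A deterministic version for system parameters appears in [13]. With all variables measured, one chaotic trajectory determines an analytic system if the attractor has large enough dimension [14]. Sparse models have been fitted numerically to a single measured variable in [15]. We know of no earlier theorem that identifies an unknown deterministic network with nonparametric equations from one node.

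Our starting point is the observation, going back to Hilbert and Ostrowski [16] and used for trees in [17], that superpositions of functions of few variables satisfy differential constraints. We linearize these constraints and read the parent sets from the principal symbol of the resulting operator. The results concern continuous time and generic equations. They do not cover particular low-degree models, and we make no claim about computational efficiency.

## II. Model, Definitions and Notation

A *network* on the nodes $[m]=\{1,\dots,m\}$ is a real-analytic vector field $F=\sum_i f_i\partial_i$ on a connected open set $\Omega\subseteq\mathbb R^m$. Its flow is $\phi_t$. For a function $u$, $Fu$ is its derivative along solutions. We write $x_S=(x_p)_{p\in S}$.

*Causality graph and interactions:*

For a directed graph $G$, the set $P_i$ consists of $i$ and its parents. The network $F$ is *compatible* with $G$ if $\partial_pf_i\equiv0$ whenever $p\notin P_i$. The smallest such $G$ is its *causality graph*. Dependence of a node on itself is always allowed and does not count as an edge.

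An *interaction* is a nonempty subset of some $P_i$. We write $\mathcal I(G)$ for the family of interactions, $N_r(G)$ for the number of size $r$, and $N(G)=\sum_rN_r(G)$.

*Records and candidates:*

Fix $G$ and a nonempty set $O$ of observed nodes, the main case being $|O|=1$. The other nodes are *hidden*. We assume that every node has a directed path to $O$, since a node without one cannot affect the data.

The *record* of a state $x$ is the germ at $t=0$ of $\phi_t(x)_O$. Equivalently, it is the list of values $(F^ax_o)(x)$ for $a\ge0$ and $o\in O$.

A *candidate* is any network $F'=\sum_l f'_l\,\partial/\partial z_l$ on a domain $\Omega'\subseteq\mathbb R^{m'}$ whose nodes include $O$. Its causality graph is $G'$, with sets $P'_l$. The number $m'$ is arbitrary, and candidates need not be generic.

*Thick sets:*

A subset of $\mathbb R^m$ is *thin* if countably many analytic submanifolds of codimension one cover it, and *thick* otherwise. Sets of positive Lebesgue measure are thick. The zero set of a nonzero analytic function on a connected domain is thin, because at each zero some partial derivative, possibly of order zero, vanishes and has nonzero differential.

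Section III treats records from a thick set of initial states, as arise from a random initial state with a density. Section IV treats a single run, and Section V gives examples.

## III. Identification from Many Runs

**Definition III.1.** *A node $k$* masks *a hidden node $j\ne k$ if*

1. *every maximal interaction containing $j$ contains $k$, and*
2. *$P_j\cup P_k$ is an interaction.*

*The pair $(G,O)$ has* Property U *if no hidden node is masked.*

We compare $F$ with a candidate through maps $h$ satisfying

$$Fh_l=f'_l(h)\quad\text{for all }l,\qquad h_o=x_o\quad\text{for }o\in O. \tag{3}$$

Such a map sends solutions to solutions and preserves records.

**Theorem III.1.** *For each $(G,O)$ there is a nonzero polynomial $\Delta$ in finitely many Taylor coefficients of the functions $f_i(x_{P_i})$ with the following property. Write $\Delta_F(x)$ for its value on the coefficients at $x$, and call a compatible network $F$* regular *if $\Delta_F\not\equiv0$. Let $F$ be regular, and suppose that the record of every state in some thick set is also a record of the candidate $F'$.*

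*(a) $N(G')\ge N(G)$.*

*(b) If $N(G')=N(G)$, then $m'=m$. After relabeling the hidden nodes of $F'$, we have $\mathcal I(G')=\mathcal I(G)$, and (3) holds for a local analytic diffeomorphism $h$ such that*

$$\partial_kh_j\equiv0\quad\text{unless }k=j\text{ or }k\text{ masks }j. \tag{4}$$

*Under Property U, each $h_j$ is a function of $x_j$ alone and $G'=G$.*

*(c) If $k$ masks $j$, then replacing the variable $x_j$ by $x_j+x_k$ turns $F$ into a candidate with the same records and with $N(G')=N(G)$.*

Thus minimizing $N$ identifies a hidden variable if and only if it is not masked. Regularity fails only when $F$ solves one fixed algebraic differential equation. It holds, for instance, for almost all polynomial $f_i$ of sufficiently large degree.

We first prove the theorem for power series with algebraically independent coefficients, and then reduce that assumption to one polynomial condition.

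### A. Formal networks

Let $\Bbbk$ be a field of characteristic zero, and let $\mathbb L$ be the fraction field of $\Bbbk[[x_1,\dots,x_m]]$. In this subsection we assume the following.

- The coefficients of the series $f_i\in\Bbbk[[x_{P_i}]]$, taken together, are algebraically independent over $\mathbb Q$.
- $G'$ is any graph whose nodes include $O$, and $f'_l\in\Bbbk[[z_{P'_l}]]$.
- The series $h_l\in\Bbbk[[x]]$ have no constant term and satisfy (3).

Let $V(S)$ and $V'(S)$ be the $\mathbb L$-spans of $\{dx_p:p\in S\}$ and $\{dh_p:p\in S\}$, respectively. The first lemma says that a candidate cannot divide the inputs of a true node among several of its own nodes.

**Lemma III.2.** *For every $i$ there is an $l$ with $V(P_i)\subseteq V'(P'_l)$.*

*Proof.* Suppose that this fails for $i$. Then for each $l$ there is a vector field $w_l$ over $\mathbb L$ such that

$$w_lh_p=0\ \text{ for all }p\in P'_l,\qquad w_lx_p\ne0\ \text{ for some }p\in P_i. \tag{5}$$

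*Step 1: linearization.* Let $u$ be any polynomial in $x_{P_i}$. In characteristic zero, a derivation of a field can be prescribed freely on an algebraically independent set. Hence $\Bbbk$ has a derivation $\delta$ which, acting on coefficients, gives $\delta f_i=u$ and $\delta f_j=0$ for $j\ne i$.

The action on series commutes with each $\partial_p$ and obeys the chain rule

$$\delta(g(h))=(\delta g)(h)+\sum_p(\partial_pg)(h)\,\delta h_p.$$

Applying it to (3) gives

$$F\eta=J\eta+v-ub,\qquad \eta_o=0\quad(o\in O), \tag{6}$$

where $\eta=\delta h$, $J=(Df')(h)$, $b=\partial_ih$ and $v_l=(\delta f'_l)(h)$.

*Step 2: eliminating $\eta$.* Choose $o\in O$ reachable from $i$, and define row vectors $c_n=(\nabla (F')^nz_o)(h)$. By (3),

$$c_{n+1}=Fc_n+c_nJ,\qquad \beta_n:=c_nb=\partial_i(F^nx_o).$$

Some $\beta_n$ is nonzero. To see this, let $n$ be the length of a shortest path from $i$ to $o$. The constant term of $\beta_n$ is an integer polynomial in the coefficients of $F$. That polynomial equals $1$ for the linear network with unit weights on the path and zeros elsewhere, so it does not vanish on independent coefficients. Let $a_0$ be the least index with $\beta_{a_0}\neq0$.

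By (6), $c_0\eta=0$ and $c_{n+1}\eta=F(c_n\eta)+\beta_nu-c_nv$. Therefore

$$c_n\eta=\sum_{a<n}F^{n-1-a}(\beta_au-c_av).$$

The $c_n$ lie in a finite-dimensional space over $\mathbb L$. So there is a relation $\sum_{n\le s}\alpha_nc_n=0$ with $\alpha_s=1$ and $s>a_0$. It yields

$$Lu=\sum_lM_l(\delta f'_l), \tag{7}$$

where

$$Lu=\sum_{a<n\le s}\alpha_nF^{n-1-a}(\beta_au),\qquad M_l(g)=\sum_{a<n\le s}\alpha_nF^{n-1-a}\big(c_{a,l}\,g(h)\big).$$

The operators $L$ and $M_l$ do not depend on $u$ or $\delta$.

*Step 3: eliminating the candidate's equations.* Say that an operator on $\Bbbk[[z_{P'_l}]]$ has *type $l$* if it is a finite sum

$$M(g)=\sum_\nu\gamma_\nu\,(\partial^\nu g)(h),\qquad \gamma_\nu\in\mathbb L.$$

Composing on the left with a differential operator over $\mathbb L$ preserves the type, by the chain rule. In particular, $M_l$ has type $l$.

By (5), $w_l$ annihilates every $(\partial^\nu g)(h)$. So if $M$ has type $l$, then $w_l^nM$ has coefficient vector $(w_l^n\gamma_\nu)_\nu$. These vectors are linearly dependent over $\mathbb L$ as $n$ varies. Hence $QM=0$ for some operator $Q=w_l^e+\sum_{n<e}\kappa_nw_l^n$ with $\kappa_n\in\mathbb L$.

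Choose such an operator $Q_1$ for $M_1$, then $Q_2$ for $Q_1M_2$, and so on. Let $e_l$ be the order of $Q_l$. By (7), the operator $D=Q_{m'}\cdots Q_1L$ annihilates every polynomial in $x_{P_i}$.

*Step 4: the symbol.* The principal symbol of $D$ is

$$\beta_{a_0}\langle F,\xi\rangle^{s-1-a_0}\prod_l\langle w_l,\xi\rangle^{e_l}.$$

It remains nonzero when we set $\xi_p=0$ for $p\notin P_i$, by (5) and because $f_i\ne0$. Writing $D=\sum d_\nu\partial^\nu$, we conclude that $d_\nu\ne0$ for some $\nu$ supported in $P_i$. For such a $\nu$ of least total degree, $Dx^\nu=\nu!\,d_\nu\ne0$. This contradicts Step 3. □

**Lemma III.3.** *We have $N_r(G')\ge N_r(G)$ for every $r$. If $N(G')=N(G)$, then $m'=m$, and after relabeling hidden nodes, $\mathcal I(G')=\mathcal I(G)$ and (4) holds.*

*Proof.* Write $dx_S=\bigwedge_{p\in S}dx_p$, and similarly $dh_S$. Let $E_r$ be the $\mathbb L$-span of the $dx_S$ with $S\in\mathcal I(G)$ of size $r$. Define $E'_r$ in the same way from the $dh_S$ and $\mathcal I(G')$. Lemma III.2 gives $E_r\subseteq E'_r$, so

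$$N_r(G)=\dim E_r\le\dim E'_r\le N_r(G').$$

Assume that $N(G')=N(G)$, so that equality holds throughout. Taking $r=1$ shows that $m'=m$ and that the $dh_l$ form a basis. Using a nonzero term in the expansion of $\det Dh$, relabel so that $\partial_jh_j\ne0$ for all $j$. This relabeling fixes $O$, since $h_o=x_o$.

Let $S$ be a maximal interaction of $G'$, of size $r$. For each $i$, let $l(i)$ be given by Lemma III.2. Some $i$ with $|P_i|\ge r$ has $S\subseteq P'_{l(i)}$. Otherwise $E_r$ would lie in the span of the $dh_T$ with $T\ne S$, although $dh_S\in E'_r=E_r$.

Maximality gives $S=P'_{l(i)}$, and comparing dimensions gives $V(P_i)=V'(S)$. Since $\partial_jh_j\neq0$, every $j\in S$ lies in $P_i$, so $S=P_i$. Thus $\mathcal I(G')\subseteq\mathcal I(G)$, and the two families are equal by counting. We have also shown that

$$h_j\in\Bbbk[[x_S]]\quad\text{for every maximal interaction }S\text{ containing }j. \tag{8}$$

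Now suppose that $\partial_kh_j\ne0$ with $k\ne j$. Then $j$ is hidden, and (8) gives the first condition of Definition III.1. For the second, choose a maximal interaction $S\supseteq P'_j$ and put $B=\{p\in S:P_p\not\subseteq S\}$. By (3) and (8), both $h_j$ and $Fh_j$ lie in $\Bbbk[[x_S]]$. Hence

$$\sum_{p\in B}(\partial_ph_j)f_p\in\Bbbk[[x_S]].$$

For each $q\in B$, choose a nonconstant monomial $\mu_q$ in the variables indexed by $P_q\setminus S$, taking distinct monomials for distinct $q$. Let $C_{pq}\in\Bbbk[[x_S]]$ be the coefficient of $\mu_q$ in $f_p$. Then $\sum_{p\in B}(\partial_ph_j)C_{pq}=0$ for every $q\in B$.

The nonzero entries of $C(0)$ are distinct members of the algebraically independent family, and they include the whole diagonal. So $\det C\ne0$, and $\partial_ph_j=0$ for all $p\in B$. It follows that $j,k\in S\setminus B$, that is, $P_j\cup P_k\subseteq S$. □

### B. Analytic networks

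**Lemma III.4.** *One can choose $\Delta$ so that the following holds. Let $F$ be regular, let $N(G')\le N(G)$, and let $h$ be an analytic solution of (3) on a connected open set. Then, after relabeling hidden nodes, $\mathcal I(G')=\mathcal I(G)$ and (4) holds. Wherever $\Delta_F(x)\ne0$, the matrix $Dh(x)$ is invertible, and distinct states near $h(x)$ have distinct records.*

*Proof.* Since $m'\le N(G')$, there are finitely many graphs $G'$ to consider. Fix one. Regard the coefficients of the $f_i$ as indeterminates $\mathbf a$. Regard the coefficients of the $f'_l$ and the nonconstant coefficients of the $h_l$ as indeterminates $\mathbf b$. Comparing coefficients in (3) gives polynomial equations, which generate an ideal $\mathfrak J\subseteq\mathbb Q[\mathbf a,\mathbf b]$.

Call a relabeling *admissible* if it fixes $O$ and carries $\mathcal I(G')$ onto $\mathcal I(G)$. For each admissible relabeling, choose one coefficient $\partial_kh_j(0)$ that (4) requires to vanish, and multiply these choices together. Let $\mathcal Q$ be the finite set of all such products, with $\mathcal Q=\{1\}$ if no relabeling is admissible. All members of $\mathcal Q$ vanish exactly when some admissible relabeling satisfies (4) at the origin.

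Let $\mathfrak p$ be a prime ideal of $\mathbb Q(\mathbf a)[\mathbf b]$ containing $\mathfrak J$. Lemma III.3 applies over the fraction field of the quotient, and shows that $\mathcal Q\subseteq\mathfrak p$. So each $q\in\mathcal Q$ lies in the radical of the ideal generated by $\mathfrak J$ in that ring. Clearing denominators gives

$$\Delta_q(\mathbf a)\,q^e\in\mathfrak J$$

for some $e\ge1$ and some nonzero polynomial $\Delta_q$. Include all the $\Delta_q$, for all $G'$, as factors of $\Delta$.

At each point with $\Delta_F\ne0$, the Taylor series of $F$, $F'$ and $h$ satisfy $\mathfrak J$. Hence some admissible relabeling satisfies (4) at that point. One relabeling does so on a set of positive measure, and therefore everywhere by analyticity.

For the last assertion, choose a forest in $G$ of shortest paths to $O$. Let $A$ have unit weights on the forest, distinct diagonal entries, and zeros elsewhere. The eigenvector for $A_{jj}$ is nonzero along the whole path from $j$ to $O$. So $\dot x=Ax$ is observable from $O$, an instance of Lin's theorem [18].

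Consequently some $m$ of the functions $F^ax_o$ form a map $Y$ whose Jacobian determinant is a nonzero polynomial in $\mathbf a$. Include this determinant in $\Delta$. The corresponding map $Y'$ of the candidate satisfies $Y=Y'\circ h$. Thus $Dh(x)$ and $DY'(h(x))$ are invertible wherever $\Delta_F(x)\ne0$, and $Y'$ is locally injective there. □

We also include in $\Delta$ the factors $f_i$ and $\partial_pf_i$ for all $i$ and $p\in P_i$. A regular network then has causality graph exactly $G$, and $F(x)\neq0$ wherever $\Delta_F(x)\ne0$.

**Lemma III.5.** *For a regular $F$ and any candidate $F'$, there is a thin set $\mathcal T\supseteq\{\Delta_F=0\}$ with the following property. If $x\notin\mathcal T$ and $z$ has the same record as $x$, then (3) has an analytic solution near $x$ with $h(x)=z$.*

*Proof.* The set $Z\subseteq\Omega\times\Omega'$ of pairs with equal records is the common zero set of a family of analytic functions. It is a countable union of analytic submanifolds on each of which the projection to $\Omega$ has constant rank.

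To verify this, we cover $Z\cap M$ by induction on the dimension of a connected analytic submanifold $M$, working in countably many charts. If $M\not\subseteq Z$, then $Z\cap M$ lies in countably many hypersurfaces of $M$. If $M\subseteq Z$, the rank is constant off the zeros of a nonzero minor of maximal size, and those zeros again lie in countably many hypersurfaces.

Let $\mathcal T$ be the union of $\{\Delta_F=0\}$ and the images of the pieces of rank less than $m$. It is thin by the constant rank theorem. If $(x,z)\in Z$ and $x\notin\mathcal T$, then $(x,z)$ lies on a piece of rank $m$. So there is an analytic map $\sigma$ near $x$ with $\sigma(x)=z$ whose graph lies in $Z$. For $y$ in a hyperplane through $x$ transverse to $F(x)$, and small $t$, set $h(\phi_t(y))=\phi'_t(\sigma(y))$. This map satisfies (3). □

*Proof of Theorem III.1.* The given thick set contains a point outside $\mathcal T$, and Lemma III.5 provides $h$ there. If $N(G')\le N(G)$, Lemma III.4 gives $\mathcal I(G')=\mathcal I(G)$, the condition (4), and the invertibility of $Dh$.

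Under Property U, the map $h$ acts coordinatewise, so $f'_j(h(x))=\partial_jh_j(x_j)\,f_j(x)$. Thus, for $p\ne j$, the function $f'_j$ depends on $z_p$ exactly when $f_j$ depends on $x_p$. This proves (a) and (b).

In (c), the new graph has $P'_j\subseteq P_j\cup P_k$. For $l\ne j$, it has $P'_l\subseteq P_l\cup\{k\}$ if $j\in P_l$, and $P'_l=P_l$ otherwise. All these sets are interactions of $G$ by Definition III.1. Hence $N(G')\le N(G)$, and (a) gives equality. □

## IV. Identification from a Single Run

Let $\mathcal F_G$ be the space of compatible networks on $\mathbb R^m$ whose components extend to entire functions, with the topology of locally uniform convergence on $\mathbb C^m$. It is a separable Fréchet space, so its residual subsets are dense.

By a *horseshoe* we mean a nonempty compact invariant set in which a dense set of points lie on hyperbolic periodic orbits, each having infinitely many transverse homoclinic orbits inside the set. Every hyperbolic basic set other than a single orbit is an example [19].

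**Theorem IV.1.** *(a) Let $F$ be regular. Let $x(t)$ and $z(t)$, $t\ge0$, be solutions of $F$ and of a candidate $F'$ that stay in compact subsets of their domains and satisfy $z_O(t)=x_O(t)$. Suppose that the $\omega$-limit set of $x(t)$ is thick. Then $N(G')\ge N(G)$. If equality holds, then after relabeling, $\mathcal I(G')=\mathcal I(G)$, and for every unmasked $j$ there is a strictly monotone analytic function $H_j$ with*

$$z_j(t)=H_j(x_j(t))\quad\text{for all }t\ge0.$$

*Under Property U, equality also gives $G'=G$.*

*(b) Let $G$ be strongly connected. For $F$ in a residual subset of $\mathcal F_G$, the network is regular and all its horseshoes are thick. Thus (a) applies to every bounded solution whose $\omega$-limit set contains a horseshoe.*

*Proof of (a).* Choose $\bar x\notin\mathcal T$ in the $\omega$-limit set, and times $t_n\to\infty$ with $(x(t_n),z(t_n))\to(\bar x,\bar z)$. By continuity, $\bar x$ and $\bar z$ have the same record. Lemmas III.4 and III.5 give the assertions about graphs as before. In the case of equality, they give a local diffeomorphism $h$ with $h(\bar x)=\bar z$ satisfying (3) and (4).

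For $\tau=t_n$ with $n$ large, the states $z(\tau)$ and $h(x(\tau))$ are near $\bar z$ and have the same record, so they coincide. The germs $\phi'_{t-\tau}\circ h\circ\phi_{\tau-t}$ at $x(t)$ continue $h$ analytically along the whole trajectory. They are local diffeomorphisms sending $x(t)$ to $z(t)$, and they inherit (4).

For unmasked $j$, their $j$th components are germs in $x_j$ alone with nonzero derivative. Analytic continuation along paths in the real line is single-valued, so these germs define one function $H_j$. □

**Corollary IV.1.1.** *Let $F\in\mathcal F_G$ and $x(t)$ be as in (a), and suppose that $P_j\not\subseteq P_i$ for all $j\ne i$. Consider candidates bounded by $M$ and holomorphic on the complex unit neighborhood of $[-R,R]^{m'}$, together with their solutions that stay in that cube. Fix $R$ and $M$ large enough to include $F$ and $x(t)$. Sample $x_O$ at the multiples of $\epsilon$ in $[0,1/\epsilon]$, with errors at most $\epsilon$. For all sufficiently small $\epsilon$, every candidate with the fewest interactions among those fitting the samples within $\epsilon$ has graph $G$, up to relabeling.*

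*Proof.* The true network fits the samples. So if the claim fails, one wrong graph $G'$ with $N(G')\le N(G)$ occurs along a sequence $\epsilon\to0$. The theorems of Montel and Arzelà–Ascoli give a limiting candidate that reproduces $x_O$ exactly and whose graph is a subgraph of $G'$. By (a), that subgraph is $G$ after relabeling, and hence $\mathcal I(G')=\mathcal I(G)$. Each $P_i$ is a maximal interaction contained in $P'_i$, so $G'=G$, a contradiction. □

The rest of this section proves (b). The difficulty is that a perturbation of $f_i$ cannot be localized in state space, since it acts at all states with the same $P_i$-coordinates.

### A. Separating trajectories

The following is a version for $\mathcal F_G$ of results of Joly [5].

**Lemma IV.2.** *Let $G$ be strongly connected. For a residual set of $F\in\mathcal F_G$:*

*(i) no coordinate of a nonconstant solution is constant;*

*(ii) two nonconstant solutions that agree in one coordinate on an interval are equal.*

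*Proof.* Fix $j$. On the set of pairs with $x_{P_j}\ne\tilde x_{P_j}$ and $F(x)_{P_j}\ne0$, consider

$$\Psi_n=(F^nf_j)(x)-(F^nf_j)(\tilde x),\qquad 1\le n\le2m+1.$$

Choose a linear form $\lambda$ with $\lambda(F(x)_{P_j})=1$. Some polynomial of degree at most $4m+3$ agrees, through order $2m+1$, with $0$ at $\tilde x_{P_j}$ and with $\lambda(\cdot-x_{P_j})^n$ at $x_{P_j}$. Adding $s$ times this polynomial to $f_j$ fixes $\Psi_1,\dots,\Psi_{n-1}$ and adds $s\,n!$ to $\Psi_n$.

So $\Psi$ is a submersion in the finite-dimensional family of such polynomial perturbations. Its zero set has codimension $2m+1$, while $(x,\tilde x)$ has only $2m$ coordinates. Hence $\Psi$ has no zero for almost every perturbation. The networks for which it has a zero form a countable union of closed sets with empty interior. The same argument applies to $\Psi_n=(F^nf_j)(x)$ on the set where $F(x)_{P_j}\ne0$.

Discard these meager sets for all $j$. If $x_j$ is constant along a solution, then $F(x)_{P_j}=0$ along it, so the parents of $j$ are constant. Strong connectivity gives (i). If two nonconstant solutions agree in coordinate $j$, they agree on $P_j$ whenever $\dot x_j\ne0$, and hence throughout the interval. Strong connectivity gives (ii). □

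### B. Homoclinic orbits in general position

We use the following standard facts [19], [20]. Hyperbolic periodic orbits, compact parts of their stable and unstable manifolds, and transverse homoclinic orbits have unique continuations under $C^{r+1}$-small perturbations. They vary continuously in $C^r$, and analytically in analytic families of analytic vector fields.

Let $\gamma$ be a hyperbolic periodic orbit of saddle type, and take a transverse hyperplane at $p\in\gamma$. Let $W$ be a small local unstable manifold of the return map, with analytic coordinates $y$ centered at $p$. Let $g:W\to W$ be the inverse return map.

Choose a norm and a number $\theta$ with $\|Dg(0)\|<\theta<1$, and shrink $W$ to a ball on which $|g(y)|\le\theta|y|$. Choose $\rho>0$ smaller than the modulus of every eigenvalue of $Dg(0)$, and different from the modulus of every product of eigenvalues. Finally choose $r$ with $\theta^r<\rho$.

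Let $e(y)$ be the column of monomials of degrees $1,\dots,r-1$. Then

$$e(g(y))=Te(y)+\varepsilon(y),\qquad \varepsilon(y)=O(|y|^r),$$

where the eigenvalues of the matrix $T$ are products of those of $Dg(0)$. Let $\Pi$ be the spectral projection of $T$ for eigenvalues of modulus greater than $\rho$. As in the classical linearization of contractions by Koenigs and Sternberg, define

$$\Phi(y)=\Pi e(y)+\sum_{a\ge0}T^{-a-1}\Pi\,\varepsilon(g^ay). \tag{9}$$

We have $\|T^{-n}\Pi\|=O(\rho^{-n})$, $\|T^n(I-\Pi)\|=O(\rho^n)$ and $\varepsilon(g^ay)=O(\theta^{ra}|y|^r)$. So the series converges uniformly, also on a small complex ball. Thus $\Phi$ is analytic, and $\Phi\circ g=T\Phi$. Comparing (9) with $e(g^ny)=T^ne(y)+\sum_{a<n}T^{n-1-a}\varepsilon(g^ay)$ gives

$$\Phi(y)=\Pi e(y)+O(|y|^r),\qquad e(g^ny)=T^n\Phi(y)+O(\rho^n). \tag{10}$$

Let $d(\gamma)$ be the least rank of $\Pi$ over the choices above. We say that a family of orbits homoclinic to $\gamma$ *spans* if, for some such choice, the values of $\Phi$ at their intersections with $W$ span the range of $\Pi$.

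**Lemma IV.3.** *(i) The values of $\Phi$ on any nonempty open subset of $W$ span the range of $\Pi$.*

*(ii) Suppose that $\psi$ is analytic near a point of $\gamma$ and vanishes there on a spanning family. Then at that point, $d\psi$ vanishes on the tangent space of the unstable manifold of $\gamma$.*

*Proof.* (i) Suppose that a row vector $\ell=\ell\Pi$ annihilates these values. Then $\ell\Phi\equiv0$ by analyticity. By (10), $\ell e(y)=O(|y|^r)$, so $\ell=0$.

(ii) Transport $\psi$ to $p$ by the flow. By continuity it vanishes on $\gamma$, so $d\psi(F)=0$ at $p$. On $W$, write $\psi=\ell e+O(|y|^r)$. For each intersection point $q$, we have $\psi(g^nq)=0$ for large $n$, and (10) gives $\ell T^n\Phi(q)=O(\rho^n)$.

Since the family spans, $\ell T^n\Pi=O(\rho^n)$, and hence $\ell T^n=O(\rho^n)$. The linear part of $\ell T^ne$ is $d(\psi|_W)(0)\,Dg(0)^n$. By the choice of $\rho$, this is $O(\rho^n)$ only if $d(\psi|_W)(0)=0$. □

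**Lemma IV.4.** *Let $F$ satisfy the conclusions of Lemma IV.2, and let $x^1,\dots,x^d$ be distinct transverse homoclinic orbits of $\gamma$, with $d\ge d(\gamma)$. Then their continuations span for some networks in $\mathcal F_G$ arbitrarily close to $F$.*

*Proof.* Let $\Gamma$ be the union of these orbits and $\gamma$. It is compact. Fix choices for which $\Pi$ has rank $d(\gamma)$.

*Step 1: places to perturb.* We claim that for each $b$ there is a time $t_b$ such that, for every $i$, we have $\dot x_i^b(t_b)\ne0$ and no other point of $\Gamma$ has the same $P_i$-coordinates as $x^b(t_b)$.

The zeros of $\dot x^b_i$ are countable by Lemma IV.2(i). So if the claim fails, there are a node $i$, one of the $d+1$ solutions $\tilde x$ in $\Gamma$, and uncountably many pairs $(t,s)$ with

$$\tilde x_{P_i}(s)=x^b_{P_i}(t),\qquad \tilde x(s)\ne x^b(t),\qquad \dot x_i^b(t)\ne0.$$

One of these pairs is a limit of others. At that pair the two $i$th velocities are equal and nonzero. So the equation $\tilde x_i(s)=x_i^b(t)$ is solved locally by an analytic function $s(t)$. The identity theorem gives $\tilde x_{P_i}(s(t))\equiv x^b_{P_i}(t)$, and differentiating coordinate $i$ gives $ds/dt=1$. Lemma IV.2(ii) now gives $\tilde x(s(t))=x^b(t)$, a contradiction.

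*Step 2: a smooth perturbation.* Choose a bounded open interval $J_b\ni t_b$ on whose closure no $\dot x_i^b$ vanishes. By Step 1, $x^b_{P_i}(t_b)$ has a neighborhood $U_{b,i}$ whose closure misses the projection of the compact set $\Gamma\setminus x^b(J_b)$.

Choose a compact interval $K_b\subset J_b$ around $t_b$ with $x^b_{P_i}(K_b)\subset U_{b,i}$ for every $i$. Let $\zeta_{b,i}$ be a smooth cutoff supported in $U_{b,i}$ and equal to $1$ near this arc. Perturbations carrying these cutoffs vanish near $\gamma$. After shrinking $W$, they leave $W$, $g$ and $\Phi$ unchanged.

Take $q_b=x^b(s_b)\in W$ with $s_b$ earlier than $J_b$. By Lemma IV.3(i), there are points $\hat q_b\in W$, arbitrarily near $q_b$, whose images under $\Phi$ span the range of $\Pi$. Let $\hat x^b$ be the solution through $\hat q_b$ at time $s_b$. Put

$$\xi^b=(1-\chi_b)\hat x^b+\chi_bx^b,$$

where $\chi_b(t)$ rises smoothly from $0$ to $1$ inside $K_b$.

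The defect $\dot\xi_i^b-f_i(\xi^b)$ is supported in $K_b$. For $\hat q_b$ close to $q_b$, the derivative of $\xi^b_i$ does not vanish on $J_b$. So on $J_b$ the defect equals $a_{b,i}(\xi_i^b)$ for a smooth function $a_{b,i}$ supported in $\xi_i^b(K_b)$. Define

$$u_i(x_{P_i})=\sum_ba_{b,i}(x_i)\,\zeta_{b,i}(x_{P_i}).$$

The projection of $\xi^{c}$ meets $U_{b,i}$ only when $c=b$ and $t\in J_b$. Hence every $\xi^b$ is a solution of $F+u$. As $\hat q_b\to q_b$, the field $u$ tends to zero in $C^{r+1}$ and $\xi^b$ tends uniformly to $x^b$. So the $\xi^b$ are the continuations of the $x^b$, and they span.

*Step 3: an analytic perturbation.* We use the device of [21]. For nearby fields, parametrize $W$ as a graph over the original tangent space, centered at the continued fixed point. Then $T$, $\Pi$ and the points $q_b$ vary continuously. So do the vectors $\Phi(q_b)$, by the uniform convergence of (9).

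Approximate each $u_i$ in $C^{r+1}$, on a large ball, by a polynomial $\tilde u_i(x_{P_i})$. Some minor of size $d(\gamma)$ of the matrix $[\Phi(q_1),\dots,\Phi(q_d)]$ is then nonzero for $F+\tilde u$.

Along $F+s\tilde u$, $0\le s\le1$, this minor is analytic in $s$. Indeed, (9) converges uniformly for complex $s$ near $[0,1]$ and small complex $y$, and $\Phi(q_b)=T^{-n}\Phi(g^nq_b)$. So the minor is nonzero for arbitrarily small $s$, and $F+s\tilde u\to F$ in $\mathcal F_G$. □

*Proof of Theorem IV.1(b).* The condition $\Delta_F(0)\ne0$ is open and dense, and it implies regularity.

Call a hyperbolic periodic orbit $\gamma$ together with $d\ge d(\gamma)$ transverse homoclinic orbits a *configuration*. Each configuration continues over a neighborhood in $\mathcal F_G$, on which the inequality $d\ge d(\gamma)$ persists. In that neighborhood, spanning is an open condition by Step 3 above, and a dense one by Lemmas IV.2 and IV.4.

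Each network has countably many configurations, and $\mathcal F_G$ has a countable base of convex open sets. So countably many of these continued families contain all configurations of all networks. Hence, for a residual set of $F$, every configuration of $F$ spans. We may require the same of $-F$.

Suppose that such an $F$ has a thin horseshoe $\Lambda$. By Baire's theorem, a nonempty relatively open part of $\Lambda$ lies in an analytic hypersurface $\{\psi=0\}$ with $d\psi\ne0$. This part contains a point of a hyperbolic periodic orbit that has infinitely many transverse homoclinic orbits in $\Lambda$. By Lemma IV.3(ii), applied to $F$ and to $-F$, $d\psi$ vanishes there on the tangent spaces of both the unstable and the stable manifold. These spaces span $\mathbb R^m$, a contradiction. □

## V. Examples

*Sparse graphs.* Suppose that $P_j\not\subseteq P_i$ for all $j\ne i$. Then $P_j\cup P_k\subseteq P_i$ forces $j=i=k$, so Property U holds for every $O$. Examples are the ring (1) with $m\ge3$, and the graph of the Lorenz-96 model, $P_i=\{i-2,i-1,i,i+1\}$, with $m\ge5$.

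For random linear networks with every node measured, [2] found that one noise source suffices above the edge probability $(\log m)/m$. The same threshold governs the present problem, with no noise and one measured node.

**Theorem V.1.** *Let $G$ contain each directed edge independently with probability $p$, let $O=\{1\}$, and fix $\epsilon>0$. The following hold with probability tending to one as $m\to\infty$.*

*(a) If $(1+\epsilon)\frac{\log m}{m}\le p\le\frac12$, then $G$ is strongly connected and has Property U.*

*(b) If $p\le(1-\epsilon)\frac{\log m}{m}$, then some hidden node has no influence on the record.*

*Proof.* Strong connectivity in (a) is classical [22]. The expected number of pairs $j\ne i$ with $P_j\subseteq P_i$ is

$$m(m-1)\,p\,\big(1-p(1-p)\big)^{m-2}\le m^2p\,e^{-(m-2)p(1-p)}.$$

For $p\le m^{-1/2}$, the bound is $m\cdot mp\,e^{-(1-o(1))mp}$, which tends to zero. For larger $p$, it is at most $m^2e^{-(m-2)/(2\sqrt m)}$.

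In (b), the hidden nodes lack outgoing edges independently, each with probability $(1-p)^{m-1}\ge m^{-1+\epsilon/2}$ for large $m$. □

*The Lorenz graph.* Here $\{x,y,z\}$ is the only maximal interaction, so every hidden node is masked. The masking disappears in a larger network whose sets $P_i$ are pairwise incomparable. If $G$ contains the Lorenz graph as a subgraph, we may run the Lorenz equations on those three nodes and let the others decay. This network has a nontrivial hyperbolic basic set [23], which persists under perturbation and contains a dense forward orbit. So for such $G$, the solutions required in Theorem IV.1(b) exist on a nonempty open subset of $\mathcal F_G$.

*Counting edges fails.* For $O=\{1\}$, the functions $x_1,Fx_1,\dots,F^{m-1}x_1$ are generically local coordinates. In these coordinates the network is a chain whose last node depends on the others, so it has at most $2m-2$ edges. This candidate reproduces an open set of records. Minimizing the number of edges therefore rejects every true graph with more than $2m-2$ edges.

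*Nonlinearity is needed.* The record of one node of $\dot x=Ax$ satisfies the scalar equation given by the characteristic polynomial of $A$. Factoring that polynomial over $\mathbb R$ gives a cascade of first- and second-order blocks with $|P'_l|\le3$, so $N(G')\le7m$. The Lorenz-96 graph has $N(G)=8m$ for $m\ge8$. Thus the conclusion of Theorem III.1(a) fails for every linear network on that graph, while a generic nonlinear network on it is recovered completely from any one node.
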